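# When the two-phase approach finds the sparsest Markowitz portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Sun approximate the sparsest solution of a Markowitz problem by a quadratic program followed by a linear program. They establish one-sided convergence of the sample average approximation (SAA) of this $\ell_1$ surrogate. We prove that on i.i.d. data the surrogate is exact under two conditions: every linear combination of the returns is constant or atomless, and no admissible portfolio earns the fixed target return without risk. For every sample size, with probability one, every optimal vertex of the linear program is then a sparsest solution of the sample Markowitz problem. No restricted isometry, density or moment assumption is needed, and neither condition can be dropped. For a fixed number of assets with finite second moments, we determine exactly when the SAA solution sets converge, and we give a Hausdorff error bound. Finally, under the two conditions, finite fourth moments and an interior target, we characterize when the sample $\ell_0$ problem recovers the true minimal number of assets.

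*Mathematics Subject Classification.* Primary: 90C15, 90C31; Secondary: 91G10.

*Key words and phrases.* Sparse Markowitz portfolio, two-phase approach, sample average approximation, exact relaxation, support recovery.

## 1. Introduction

Let $r$ be the random return vector of $m\ge2$ securities, with mean $\mu$ and covariance matrix $C$. Fix nonrandom numbers $\rho$ and $1\le\eta<\infty$. The Markowitz model [13] with bounded gross exposure is
$$
\min\{w^TCw:\ w^T\mu=\rho,\ w\in W\},\qquad W=\{w:\ w^T1_m=1,\ \|w\|_1\le\eta\}. \tag{1}
$$
Its solution set $\mathcal H$ can contain many portfolios when $C$ is singular. An investor who pays for each position then wants to solve
$$
\min\{\|w\|_0:\ w\in\mathcal H\}. \tag{2}
$$
This problem is NP-hard. The two-phase approach of Wang and Sun [19], which builds on Chen and Xiang [4], first solves (1) and then solves
$$
\min\{\|w\|_1:\ w\in\mathcal H\}. \tag{3}
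$$

The main convergence result of [19], Proposition 4, concerns the SAA of (3). Under a Slater condition, it states that the optimal values converge and that the one-sided deviation of the solution sets tends to zero. It gives no rate, and convergence for (2) is left open. The connection between (2) and (3) in [19, Theorem 2.2] uses restricted isometry of $\left(\begin{smallmatrix}C&-C\\-C&C\end{smallmatrix}\right)$. This matrix has opposite columns, so its isometry constants of order two or more are at least one.

Related work falls into three groups.

1. *Selection among portfolios.* Penalties [1] and cardinality constraints [8] give sparsity by changing the model. Chang, Ding, Shi and Zhang [3] study the portfolio of least Euclidean norm among those with zero sample variance.
2. *Sampling error.* Hu [10] proves consistency and limit laws for optimal values in mean-variance models with positive definite $C$. Klatt, Munk and Zemel [11] describe limit laws and supports for linear programs with a random right-hand side.
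3. *Generic behavior.* For a fixed design and Lebesgue almost every response, all lasso solutions have the same active subspace [18]; see also [5, 17]. This idea is the closest precedent for our exactness theorem. Generic nondegeneracy under Lebesgue perturbations is treated in [6].

We strengthen the results of [19] in three steps.

- **Exactness (Theorem 2.4).** Suppose that every $w^Tr$ is constant or atomless and that no $w\in W$ has constant return $\rho$. Then, for every sample size, almost surely every optimal vertex of the SAA of (3) solves the SAA of (2). The true problem (2) remains NP-hard under these hypotheses.
- **Convergence of the two phases (Theorem 3.1).** Suppose that second moments are finite and (1) is feasible. The SAA converges if and only if the optimal variance is zero or $\rho$ is interior to the range of attainable means. When it converges, the Hausdorff error is locally bounded by a constant times the error in the moments.
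- **Convergence of the sparse problem (Theorem 3.3).** For positive optimal variance and an interior target, a regularity condition gives exact recovery of a sparsest support. The condition holds generically. Under the atomlessness hypothesis and finite fourth moments, it is also necessary.

The main new tool is Lemma 2.2. Almost sure nonvanishing of a determinant is usually deduced from a density, as in [15]. Eaton and Perlman [7] showed that for the sample covariance matrix it is enough that hyperplanes have probability zero. We need the same conclusion for certain nonsymmetric, shifted moment matrices, and we obtain it by sending one observation to infinity along a complex algebraic set.

We write $d(x,S)$ for the distance from a point to a set, $\mathbb D(S,S')=\sup_{x\in S}d(x,S')$, and $\mathbb H$ for the Hausdorff distance. The affine hull and relative interior are denoted by $\operatorname{aff}$ and $\operatorname{ri}$. A polytope counts as a face of itself, and "w.p.1" means with probability one.

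Section 2 proves exactness, Section 3 treats convergence, Section 4 gives examples, and Section 5 concludes.

## 2. The model and the two-phase approach

Let $s^*$ and $\mathcal Z$ be the optimal value and solution set of (2). Let $v^*$ and $\mathcal S$ be those of (3), and let $\mathcal V$ be the vertex set of the polytope $\mathcal S$. Given i.i.d. copies $r^1,r^2,\dots$ of $r$, put
$$
\mu_N=\frac1N\sum_{j=1}^Nr^j,\qquad C_N=\frac1N\sum_{j=1}^N(r^j-\mu_N)(r^j-\mu_N)^T .
$$
Replacing $(\mu,C)$ by $(\mu_N,C_N)$ defines $\mathcal H_N,s_N,\mathcal Z_N,v_N,\mathcal S_N,\mathcal V_N$. These objects make sense without any moment assumption.

We identify random variables that agree w.p.1 and define the *payoff map*
$$
Aw=w^T(r-\rho1_m),\qquad X=A\mathbb R^m,\qquad P=AW .
$$
After discarding a null set, all $r^j$ lie in the smallest affine subspace that carries $r$. Each affine function $a$ of $r$ then has well-defined sample values $a^j$. We call $a\mapsto(a^1,\dots,a^N)$ *evaluation*, and we write $\mathbb E_N$ for the sample average. In terms of payoffs, the SAA of (1) is
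$$
\min\{\mathbb E_Nx^2:\ \mathbb E_Nx=0,\ x\in P\}. \tag{4}
$$
Here and under other expectations, $x^2$ denotes the square. Problem (1) has the same form with $\mathbb E$ in place of $\mathbb E_N$.

### 2.1. The two phases

Let $Y$ be the $N\times m$ matrix with rows $(r^j-\rho1_m)^T$, so that $Yw$ is the evaluation of $Aw$. Phase one finds some $\hat w\in\mathcal H_N$. The objective is strictly convex in $Yw$, so
$$
\mathcal H_N=\{w\in W:\ Yw=Y\hat w\}.
$$
Phase two is the linear program
$$
\min\{1_m^T(w^++w^-):\ Y(w^+-w^-)=Y\hat w,\ \ 1_m^T(w^+-w^-)=1,\ \ w^\pm\ge0\}. \tag{5}
$$
This is problem (14) of [19] without the multipliers and without the exposure bound, which is automatic at an optimum. The map $(w^+,w^-)\mapsto w^+-w^-$ is an affine bijection from its solution set onto $\mathcal S_N$. Its optimal vertices therefore correspond to $\mathcal V_N$.

For a face $G$ of $W$, set $e(G)=1$ if $\eta=1$ or $G=W$, and $e(G)=2$ otherwise.

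**Lemma 2.1.** *Let $T$ be a linear map on $\mathbb R^m$ and let $H=\{w\in W:Tw=z\}$ be nonempty. Let $S$ be its set of least $\ell_1$ norm points, and let $G$ be the smallest face of $W$ containing $H$. For $w\in H$ put*
$$
L_w=\{u\in\operatorname{aff}G:\ \operatorname{supp}u\subset\operatorname{supp}w\}.
$$
*Then $\|w\|_0=e(G)+\dim L_w$. A point $w\in S$ is a vertex of $S$ if and only if $T$ is injective on $L_w$. Every vertex satisfies $\|w\|_0\le\operatorname{rank}T+1$.*

*Proof.* If $e(G)=1$, then $L_w$ is defined on the support of $w$ by the single equation $u^T1_m=1$.

If $e(G)=2$, take a point of $\operatorname{ri}G$. It has $\ell_1$ norm $\eta$; let $\sigma$ be its sign vector. Then
$$
\operatorname{aff}G=\{u:\ \operatorname{supp}u\subset\operatorname{supp}\sigma,\ u^T1_m=1,\ u^T\sigma=\eta\}.
$$
On its support, $w$ has the signs $\sigma$, and both signs occur because $\eta>1$. The two equations are thus independent on that support. This proves the formula for $\|w\|_0$.

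Let $w\in S$, and suppose that some $d\ne0$ supported in $\operatorname{supp}w$ has $d^T1_m=0$ and $Td=0$. The function $\|w+td\|_1$ is affine near $t=0$. A nonzero slope would give a point of $H$ with smaller norm. Hence $w\pm td\in S$ for small $t$, and $w$ is not a vertex. This proves injectivity and the rank bound at vertices.

Conversely, suppose $w\pm d\in S$ with $d\neq0$. The identity $\|w+d\|_1+\|w-d\|_1=2\|w\|_1$ forces $\operatorname{supp}d\subset\operatorname{supp}w$. Thus $w\pm d\in L_w$ and $Td=0$. $\square$

### 2.2. Equivalence of optimal vertices and sparsest solutions

**Assumption 1.** For every $w\in\mathbb R^m$, the variable $w^Tr$ is either constant or atomless.

This allows redundant and riskless securities. It holds if $r$ has a density on some affine subspace. It also holds if $r$ is a real-analytic function of a state variable that has a density on a connected open set, even when the returns lie on a curve.

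Assumption 1 has the following consequence, in the spirit of [7]:
$$
\text{on a fixed subspace of } X \text{ of dimension } n,\text{ evaluation has rank }\min\{n,N\}\text{ w.p.1.} \tag{6}
$$
Indeed, a nonzero element of $X$ is nonzero w.p.1, so each new observation reduces a nontrivial kernel by one dimension.

Let $\mathcal X$ be the complex span of $1,r_1,\dots,r_m$. Under Assumption 1 its nonconstant elements are atomless, as one sees from their real and imaginary parts.

**Lemma 2.2.** *Suppose Assumption 1 holds. Let $U,V\subset\mathcal X$ be subspaces of dimension $n$, where $1\le n\le N$ and $\dim(U+V+\mathbb C)\le n+1$. Let $\kappa$ be a fixed bilinear form on $U\times V$. If $1\in U\cap V$, assume $\kappa(1,1)\ne n-1-N$. Then*
$$
\Gamma(a,b)=\kappa(a,b)+\sum_{j=1}^Na^jb^j
$$
*is nondegenerate on $U\times V$ w.p.1.*

*Proof.* We use induction on $n$.

Let $n=1$, $U=\mathbb Ca$ and $V=\mathbb Cb$. If $a$ and $b$ are constant, then $\Gamma(1,1)=\kappa(1,1)+N\ne0$. Otherwise say that $a$ is nonconstant. The dimension condition makes $b$ a nonzero affine function of $a$. Then $ab$ is a nonconstant polynomial in $a$ and is atomless. By independence, $\Gamma(a,b)$ is atomless too.

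Now let $n\ge2$ and $Q=U+V+\mathbb C$. Let $\Gamma'$ be the form $\Gamma$ without its last summand. The last observation defines a random functional $a\mapsto a^N$ on $Q$. Its law $\nu$ is atomless and is carried by $\{\zeta\in Q^*:\zeta(1)=1\}$.

*Step 1: a countable family of algebraic sets.* Call a complex algebraic subset $Z$ of this hyperplane *minimal* if $\nu(Z)>0$ and all its proper algebraic subsets are $\nu$-null. Descending chains of algebraic sets terminate, so every algebraic set of positive measure contains a minimal one. Distinct minimal sets meet in a null set, so there are at most countably many. Each is infinite, and hence unbounded, because a bounded complex affine algebraic set is finite.

*Step 2: a direction at infinity.* Fix a minimal $Z$ and a norm on $Q$. Choose nonrandom $\zeta_i\in Z$ with $\|\zeta_i\|\to\infty$ and $\zeta_i/\|\zeta_i\|\to\ell$. Then $\ell\neq0$ and $\ell(1)=0$. The space $Q'=\ker\ell$ contains $1$ and has dimension at most $n$.

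If $\ell|_U\ne0$, then $\|\zeta_i|_U\|\to\infty$, and the normalized restrictions converge to a nonzero multiple $\alpha$ of $\ell|_U$. If $\ell|_U=0$, then $U=Q'$ by dimension. In this case $1\in U$, so $\|\zeta_i|_U\|$ is bounded away from zero, and a subsequence of the normalized restrictions converges to some $\alpha\ne0$.

In both cases $U'=\ker\alpha$ is an $(n-1)$-dimensional subspace of $Q'$. Define $\beta$ and $V'=\ker\beta\subset Q'$ in the same way. Since $\ell$ cannot vanish on both $U$ and $V$,
$$
t_i:=\|\zeta_i|_U\|\,\|\zeta_i|_V\|\to\infty .
$$

*Step 3: induction.* We have $\dim(U'+V'+\mathbb C)\le n$, and the excluded value $n-1-N$ is unchanged when $n$ and $N$ both decrease by one. Hence $\Gamma'$ is nondegenerate on $U'\times V'$ w.p.1.

Choose bases $(a_k)$ of $U$ and $(b_l)$ of $V$ whose first $n-1$ members span $U'$ and $V'$. The cofactor formula for a rank-one update gives
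$$
q(\zeta):=\det\big(\Gamma'(a_k,b_l)+\zeta(a_k)\zeta(b_l)\big)=\det\Gamma'+\sum_{k,l}\operatorname{cof}_{kl}(\Gamma')\,\zeta(a_k)\zeta(b_l).
$$
Therefore
$$
q(\zeta_i)/t_i\to\operatorname{cof}_{nn}(\Gamma')\,\alpha(a_n)\beta(b_n)\ne0 .
$$
So w.p.1 the algebraic set $\{q=0\}$, which does not depend on the bases, does not contain $Z$. By countability this holds for all minimal $Z$ simultaneously. Step 1 gives $\nu\{q=0\}=0$ for almost every value of the first $N-1$ observations. Fubini's theorem completes the proof. $\square$

**Lemma 2.3.** *Suppose Assumption 1 holds, and let $K\subset L$ be fixed nonempty affine subspaces of $X$. The following holds w.p.1. If some nonzero $x\in K$ solves*
$$
\min\{\mathbb E_Nx^2:\ \mathbb E_Nx=0,\ x\in L\},
$$
*then $K$ and $L$ have the same image under evaluation.*

*Proof.* Put $b=\dim K$. The conclusion is clear if $K=L$, and it follows from (6) if $b\ge N$. In the remaining case we show that w.p.1 no such $x$ exists. By shrinking $L$, we may assume $\dim L=b+1\le N$.

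If $0\in L$, evaluation is injective on $L$ by (6), and $0$ is the only minimizer. So let $0\notin L$. The spaces $U_0=\operatorname{span}K$ and $V_0=L-L$ have dimension $b+1$, and their sum has dimension $b+2$.

If $N=b+1$, evaluation is bijective on both spaces. Surjectivity on $V_0$ makes the minimum zero, and injectivity on $U_0$ then gives $x=0$.

Let $N\ge b+2$. A minimizer has a multiplier $\lambda\in\mathbb R$ such that
$$
\sum_jx^j=0,\qquad \sum_j(x^j+\lambda)y^j=0\quad(y\in V_0). \tag{7}
$$
We apply Lemma 2.2 to complexifications, in two cases.

Suppose $1\notin U_0\cup V_0$. Take $U=U_0\oplus\mathbb R$, $V=V_0\oplus\mathbb R$, $n=b+2$ and $\kappa(a+s,y+t)=-Nst$. Then $\kappa(1,1)=-N\ne n-1-N$. By (7), $\Gamma(x+\lambda,y+t)=0$ for all $y+t\in V$. Hence $x+\lambda=0$.

Suppose $1\in U_0\cup V_0$. Take $U=U_0$, $V=V_0$, $n=b+1$ and $\kappa=0$. If $1\in V_0$, then (7) gives $\lambda=0$. So $x+\lambda\in U_0$ whichever of the two spaces contains $1$, and (7) again gives $x+\lambda=0$.

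In both cases $x$ is constant, and the first equation of (7) yields $x=0$. $\square$

**Theorem 2.4.** *Suppose Assumption 1 holds and no $w\in W$ has $w^Tr=\rho$ w.p.1. For every $N\ge1$, w.p.1 either (4) is infeasible or*
$$
\mathcal V_N=\mathcal S_N\cap\mathcal Z_N .
$$
*In the latter case every optimal vertex of (5) is a sparsest sample Markowitz portfolio, and*
$$
s_N=e(G_N)+\dim YG_N\le\operatorname{rank}C_N+2, \tag{8}
$$
*where $G_N$ is the smallest face of $W$ containing $\mathcal H_N$.*

*Proof.* Apply Lemma 2.3 to the finitely many nonempty pairs
$$
K=A\{u\in\operatorname{aff}G:\operatorname{supp}u\subset I\},\qquad L=A(\operatorname{aff}G),
$$
where $G$ is a face of $W$ and $I\subset\{1,\dots,m\}$. We work on the event where all the conclusions hold.

The convex set $\mathcal H_N$ meets $\operatorname{ri}G_N$. A point of this intersection is a local minimizer of the sample problem with $W$ replaced by $\operatorname{aff}G_N$, and by convexity it is a global one. All $w\in\mathcal H_N$ have the same objective value, so they are all such minimizers. Also $Aw\ne0$ by hypothesis.

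Lemma 2.3 therefore gives $YL_w=Y(\operatorname{aff}G_N)$ for every $w\in\mathcal H_N$. By Lemma 2.1,
$$
\|w\|_0=e(G_N)+\dim L_w\ \ge\ e(G_N)+\dim YG_N ,
$$
with equality exactly when $Y$ is injective on $L_w$. For $w\in\mathcal S_N$ this happens exactly at the vertices, and $\mathcal S_N$ has a vertex. This proves the identity of sets and the equality in (8). The inequality follows from Lemma 2.1 and $\operatorname{rank}Y\le\operatorname{rank}C_N+1$. $\square$

## 3. Convergence analysis of the SAA method

In this section $\mathbb E\|r\|^2<\infty$ and (1) is feasible. We give $X+\mathbb R$ the $L^2$ norm. The optimal payoff $x^*$ is unique, and $\mathcal H=W\cap A^{-1}x^*$. Put $\sigma_*=\|x^*\|$, so that $\sigma_*>0$ exactly when $0\notin P$. Call $\rho$ *interior* if
$$
\min_{w\in W}w^T\mu<\rho<\max_{w\in W}w^T\mu .
$$

Let $\epsilon_N=\|\mu_N-\mu\|+\|C_N-C\|$, which tends to zero w.p.1. The phrase "for small $\epsilon_N$" means whenever $\epsilon_N$ is below a positive threshold. Such thresholds, and the constants $c$, depend only on $(\mu,C,\rho,\eta)$.

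We use two classical results.

- *Hoffman* [9]. For each matrix $R$ there is $c$ such that $d(w,\{u:Ru\le b\})\le c\|(Rw-b)_+\|$ for all $w$ and all $b$ for which the set is nonempty.
- *Robinson* [16, Proposition 1]. If the graph of a multifunction $\Phi$ is a finite union of polyhedra and $\Phi(0)\ne\emptyset$, then $\mathbb D(\Phi(z),\Phi(0))\le c\|z\|$ for some $c$ and all $z$ near $0$.

### 3.1. The least $\ell_1$ norm problem

Define
$$
\Delta_N=|v_N-v^*|+\mathbb H(\mathcal H_N,\mathcal H)+\mathbb H(\mathcal S_N,\mathcal S)+\mathbb H(\mathcal V_N,\mathcal V),
$$
with $\Delta_N=\infty$ if (4) is infeasible. The next theorem does not use Assumption 1.

**Theorem 3.1.** *Suppose $\mathbb E\|r\|^2<\infty$ and (1) is feasible.*

*(i) If $\sigma_*=0$, then $\mathcal H_N=\mathcal H$ for small $\epsilon_N$.*

*(ii) If $\sigma_*>0$ and $\rho$ is interior, then $\Delta_N\le c\epsilon_N$ for small $\epsilon_N$. If also $\mathbb E\|r\|^4<\infty$, then $\sqrt N\Delta_N$ and its reciprocal are both $O_p(1)$ as $N\to\infty$.*

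*(iii) If $\sigma_*>0$ and $\rho$ is not interior, then $\liminf_N\Pr(\mathcal H_N=\emptyset)>0$, and w.p.1 $\mathcal H_N=\emptyset$ infinitely often.*

*Proof.* For $\epsilon_N\le1$ we have
$$
|\mathbb E_N[ab]-\mathbb E[ab]|\le c\epsilon_N\|a\|\|b\|\qquad(a,b\in X+\mathbb R). \tag{9}
$$
For small $\epsilon_N$, the form $\mathbb E_Nx^2$ is thus positive definite on $X$. If (4) is feasible, it has a unique solution $x_N$, and
$$
\mathcal H_N=W\cap A^{-1}x_N . \tag{10}
$$
If $\sigma_*=0$, then $x_N=0=x^*$. This proves (i).

(ii) Choose $p_\pm\in P$ with $\pm\mathbb Ep_\pm>0$. For small $\epsilon_N$, the numbers $\pm\mathbb E_Np_\pm$ are bounded below by a positive constant, so (4) is feasible. Its solution has a multiplier $\lambda_N$:
$$
\mathbb E_Nx_N=0,\qquad \mathbb E_N[(x_N+\lambda_N)(p-x_N)]\ge0\quad(p\in P). \tag{11}
$$
Taking $p=p_\pm$ gives $|\lambda_N|\le c$.

For $(u,t)\in X\times\mathbb R$, define
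$$
\Phi(u,t)=\{(x,\lambda)\in P\times\mathbb R:\ \mathbb Ex=t,\ \ \mathbb E[(x+\lambda+u)(p-x)]\ge0\ \text{ for all }p\in P\}.
$$
The inequalities express membership in a normal cone of $P$. The graph is therefore a union of polyhedra, one for each face of $P$. We have $\Phi(0,0)=\{x^*\}\times\Lambda$, where $\Lambda$ is the set of true multipliers. By (9) and (11), $(x_N,\lambda_N)\in\Phi(u,t)$ for some $(u,t)$ of norm at most $c\epsilon_N$. Robinson's theorem gives
$$
\|x_N-x^*\|+d(\lambda_N,\Lambda)\le c\epsilon_N . \tag{12}
$$

In (10) only the right-hand side $x_N$ depends on the sample. Hoffman's bound gives $\mathbb H(\mathcal H_N,\mathcal H)\le c\epsilon_N$, and hence $|v_N-v^*|\le c\epsilon_N$. Next,
$$
\mathcal S_N=\{w:\ w^T1_m=1,\ Aw=x_N,\ \|w\|_1\le v_N\}=\{w:Rw\le b_N\}
$$
for a fixed matrix $R$. Likewise $\mathcal S=\{w:Rw\le b\}$, with $\|b_N-b\|\le c\epsilon_N$. So $\mathbb H(\mathcal S_N,\mathcal S)\le c\epsilon_N$.

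A vertex of $\mathcal S_N$ equals $R_J^{-1}(b_N)_J$ for an invertible submatrix $R_J$ of $m$ rows. It lies within $c\epsilon_N$ of $R_J^{-1}b_J$. There are finitely many points $R_J^{-1}b_J$, and each is either a vertex of $\mathcal S$ or at positive distance from $\mathcal S$. For small $\epsilon_N$ only the first alternative can occur. Thus $\mathbb D(\mathcal V_N,\mathcal V)\le c\epsilon_N$.

For the other direction, fix $w\in\mathcal V$ and choose $g$ with $g^T(u-w)\ge\|u-w\|$ for all $u\in\mathcal S$. Let $w_N\in\mathcal V_N$ minimize $g$ over $\mathcal S_N$, and let $u$ be its nearest point in $\mathcal S$. The Hausdorff bound gives
$$
\|u-w\|\le g^T(u-w_N)+g^T(w_N-w)\le c\epsilon_N .
$$
Hence $\|w_N-w\|\le c\epsilon_N$, and $\Delta_N\le c\epsilon_N$ follows.

With fourth moments, $\epsilon_N=O_p(N^{-1/2})$. For the lower bound, write $\mathbb Ex_N=-\mathbb E_Nx^*+(\mathbb E-\mathbb E_N)(x_N-x^*)$. By (12) and the central limit theorem,
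$$
\sqrt N\,\mathbb Ex_N\Rightarrow\mathcal N(0,\sigma_*^2). \tag{13}
$$
Here $\mathbb E$ is the mean functional on $X$, so $\mathbb Ex_N=\mu^T(w-w')$ for any $w\in\mathcal H_N$ and $w'\in\mathcal H$. Thus $|\mathbb Ex_N|\le\|\mu\|\Delta_N$, which completes (ii).

(iii) Suppose $\mathbb Ep\le0$ on $P$; the other case is symmetric. Let $P_0$ be the face on which $\mathbb Ep=0$. Since $x^*$ is its point of least norm, $\mathbb E[x^*p]\ge\sigma_*^2>0$ on $P_0$. The functionals on $\operatorname{span}P_0$ that are strictly negative on $P_0$ therefore form a nonempty open set.

On this span, $\sqrt N\,\mathbb E_N$ converges in law to a nondegenerate Gaussian functional. At the vertices of $P$ outside $P_0$, the sample mean is eventually negative. Hence $\liminf_N\Pr(\mathbb E_N<0\text{ on }P)>0$. The event that (4) is infeasible infinitely often has positive probability and is invariant under finite permutations of the observations. By the Hewitt–Savage law it has probability one. $\square$

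**Remark 1.** The solution sets in [19] also contain the multipliers of the complementarity formulation $\mathrm{LCP}(q,M)$. In case (ii) their deviation is at most $c\epsilon_N$ as well, without truncation to a compact set. A solution $z_N$ of $\mathrm{LCP}(q,M_N)$ solves $\mathrm{LCP}(q+(M_N-M)z_N,M)$. The perturbation involves only $w^\pm$ and the bounded multiplier of the return constraint, so Robinson's theorem applies. All solutions of a convex quadratic program share the same multipliers, so this bound combines with the bound for $\mathcal S_N$.

### 3.2. The sparse problem

Assume now that $\sigma_*>0$ and $\rho$ is interior. Theorem 3.1 already settles the other cases. For a face $F'$ of $P$, put
$$
k(F')=\begin{cases}\dim F'+1,&\eta=1\text{ or }F'=P,\\ \dim F'+2,&\text{otherwise.}\end{cases}
$$
This function is nondecreasing under inclusion. Let $F$ and $F_N$ be the faces of $P$ whose relative interiors contain $x^*$ and $x_N$.

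The face $G=W\cap A^{-1}F$ satisfies $A(\operatorname{ri}G)=\operatorname{ri}F$, so it is the smallest face of $W$ containing $\mathcal H$. The same applies to $F_N$ for small $\epsilon_N$. Lemma 2.1 with $T=A$ gives
$$
\|w\|_0\le k(F)\quad(w\in\mathcal V),\qquad \|w\|_0\le k(F_N)\quad(w\in\mathcal V_N). \tag{14}
$$

**Definition 3.2.** Problem (1) is *regular* if both of the following hold.

- (R1) $s^*=k(F)$.
- (R2) Either (a) $\mathbb E$ is not identically zero on $F$, and $F=\operatorname{argmin}_{p\in P}\mathbb E[(x^*+\lambda)p]$ for some $\lambda$; or (b) $\eta>1$ and $F$ is a facet of $P$.

Regularity depends only on $(\mu,C,\rho,\eta)$. Condition (a) is a form of strict complementarity, and its use to identify a face is classical [2].

**Theorem 3.3.** *Suppose $\mathbb E\|r\|^2<\infty$, $\sigma_*>0$ and $\rho$ is interior.*

*(i) If (1) is regular, then $\mathcal V\subset\mathcal Z$. For small $\epsilon_N$, we have $s_N=s^*$ and $\mathcal V_N\subset\mathcal Z_N$, and every member of $\mathcal Z_N$ is within $c\epsilon_N$ of a member of $\mathcal Z$ with the same support.*

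*(ii) If Assumption 1 holds and (R1) fails, then w.p.1 $s_N>s^*$ for all large $N$.*

*(iii) If Assumption 1 holds, $\mathbb E\|r\|^4<\infty$ and (R2) fails, then $\liminf_N\Pr(s_N>s^*)>0$.*

*In particular, under Assumption 1 and finite fourth moments, $s_N\to s^*$ (in probability, or equivalently w.p.1) if and only if (1) is regular.*

*Proof.* We take $\epsilon_N$ small throughout. Faces of $P$ that miss $x^*$ are at positive distance from it, so (12) gives $F_N\supset F$.

Put $D=\operatorname{span}(F-x^*)$. Every $\lambda\in\Lambda$ satisfies $\mathbb E[(x^*+\lambda)d]=0$ for $d\in D$. Hence $\Lambda$ is a singleton whenever $\mathbb E$ is not identically zero on $F$.

(i) The inclusion $\mathcal V\subset\mathcal Z$ follows from (14) and (R1).

Under (b), $F_N$ is $F$ or $P$, and $k(F)=k(P)$. Under (a), the functional $p\mapsto\mathbb E_N[(x_N+\lambda_N)p]$ is within $c\epsilon_N$ of a functional whose set of minimizers is $F$. Its own minimizers over the polytope $P$ therefore lie in $F$. By (11), $x_N$ is one of them, so $F_N=F$. In either case, (14) gives $\|w\|_0\le s^*$ on $\mathcal V_N$.

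For an index set $I$, let $W_I=\{w\in W:\operatorname{supp}w\subset I\}$. If $W_I$ misses $\mathcal H$, then it also misses $\mathcal H_N$, by compactness and Theorem 3.1. Thus $s_N\ge s^*$, which proves $s_N=s^*$ and $\mathcal V_N\subset\mathcal Z_N$.

If $w\in\mathcal Z_N$ has support $I$, then $W_I\cap\mathcal H\neq\emptyset$. By Hoffman's bound, this set has a point within $c\epsilon_N$ of $w$. Since $|I|=s^*$, that point has support exactly $I$.

(ii) By (8), w.p.1
$$
s_N=k(F_N)\ge k(F)\ge s^* . \tag{15}
$$
The last inequality is strict if (R1) fails.

(iii) Since (b) fails, every face strictly containing $F$ has a larger value of $k$. By (15), it suffices to prove $\limsup_N\Pr(x_N\in F)<1$. If $\mathbb E$ vanishes on $F$, this follows from (13).

Otherwise $\Lambda=\{\lambda\}$. Since (a) fails, some $p\in P\setminus F$ has $\mathbb E[(x^*+\lambda)(p-x^*)]=0$. Note that $p-x^*\notin D$. We show that moving toward $p$ is profitable in the sample with probability bounded away from zero.

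On $X\times\mathbb R$, define the symmetric bilinear form
$$
B((a,s),(b,t))=\mathbb E[(a+s)(b+t)]-st ,
$$
and define $B_N$ using $\mathbb E_N$. The form $B$ is nondegenerate on $\mathcal T=D\times\mathbb R$. Indeed, if $(a,s)\in\mathcal T$ is orthogonal to $\mathcal T$, testing against $(0,1)$ gives $\mathbb Ea=0$. Testing against $(a,0)$ then gives $a=0$. Finally $s=0$, because $\mathbb E$ is nonzero on $D$.

The vector $\xi=(x^*,\lambda)$ is $B$-orthogonal to $\mathcal T$ and to $(p-x^*,0)$. Let $\omega=(y,\theta)$ be the element of $(p-x^*,0)+\mathcal T$ that is $B$-orthogonal to $\mathcal T$. Then $y\notin D$, $\mathbb Ey=0$ and $B(\xi,\omega)=0$.

Fix a basis $(d_i,t_i)$ of $\mathcal T$, and let $J$ and $J_N$ be its Gram matrices for $B$ and $B_N$. Put
$$
\phi=x^*+\lambda,\qquad\psi=y+\theta,\qquad\tau_i=d_i+t_i,
$$
$$
\alpha_N=\big((\mathbb E_N-\mathbb E)[\phi\tau_i]\big)_i,\qquad\beta_N=\big((\mathbb E_N-\mathbb E)[\psi\tau_i]\big)_i .
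$$

If $x_N\in F$, then $x_N\in\operatorname{ri}F$. By (11), the vector $\xi_N=(x_N,\lambda_N)\in\xi+\mathcal T$ is $B_N$-orthogonal to $\mathcal T$, and $B_N(\xi_N,\omega)\ge0$. The coordinates of $\xi_N-\xi$ are $-J_N^{-1}\alpha_N$. So $x_N\in F$ implies
$$
g_N:=(\mathbb E_N-\mathbb E)[\phi\psi]-\alpha_N^TJ_N^{-1}\beta_N\ge0 . \tag{16}
$$
If $\phi\psi$ is nonconstant, then $\sqrt Ng_N$ has a centered nondegenerate normal limit, and $\Pr(g_N<0)\to1/2$.

Suppose instead that $\phi\psi$ is constant. Its value is $\lambda\theta$, because $B(\xi,\omega)=0$. Both factors are nonconstant and hence atomless, so $\lambda\theta\ne0$. Now
$$
Ng_N\Rightarrow-\alpha^TJ^{-1}\beta,
$$
where $(\alpha,\beta)$ is the joint Gaussian limit of $\sqrt N(\alpha_N,\beta_N)$. We need two facts about this limit.

*The vector $\alpha$ is nondegenerate.* Suppose $\phi\cdot(d+s)$ is constant for some $(d,s)\in\mathcal T$. Then $d+s=t\psi$ for some real $t$, so $d-ty$ is constant. Since $\mathbb E[\phi(d-ty)]=0$ and $\mathbb E\phi=\lambda\ne0$, this constant is zero. As $y\notin D$, we obtain $t=0$, $d=0$ and $s=0$.

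*The conditional covariance $\Sigma$ of $\beta$ given $\alpha$ is nonzero.* Otherwise $\psi D_1\subset\phi D_1+\mathbb R$, where $D_1=D+\mathbb R$. Multiplying by $\psi$ gives $\psi^2D_1\subset D_1+\mathbb R\psi$. Starting from $1\in D_1$, induction shows that $D_1$ contains a polynomial in $\psi$ of every even degree. These are linearly independent because $\psi$ is atomless. This contradicts $\dim D_1<\infty$.

Given $\alpha$, the variable $\alpha^TJ^{-1}\beta$ is therefore normal with variance $\alpha^TJ^{-1}\Sigma J^{-1}\alpha$, which is positive w.p.1. It follows that $\liminf_N\Pr(g_N<0)>0$. Together with (16), this proves (iii). $\square$

Regularity is generic even when the linear relations among the securities are prescribed.

**Corollary 3.4.** *Fix a subspace $\mathcal R\ne\{0\}$ of $\mathbb R^m$ and a vector $\mu^0$ such that no $w\in W\cap\mathcal R^\perp$ has $w^T\mu^0=\rho$. Consider the pairs $(\mu,C)$ with $\mu\in\mu^0+\mathcal R$ and $C$ positive semidefinite with range $\mathcal R$. For Lebesgue almost every such pair, either (1) is infeasible, or $\sigma_*>0$, $\rho$ is interior and (1) is regular. In the latter case Theorem 3.3(i) applies to every distribution with these moments.*

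*Proof.* All these pairs give the same kernel, $\ker A=\mathcal R^\perp\cap(\mu^0-\rho1_m)^\perp$. They thus give the same polytope $P\subset\mathbb R^m/\ker A$, and $0\notin P$.

Let $r$ be Gaussian with one such pair of moments, and fix $N>\dim\mathcal R$. Then $\mu_N$ is normal and $NC_N$ is an independent Wishart matrix, so $(\mu_N,C_N)$ has a positive density on the set of pairs. It suffices to prove the assertion for the empirical distribution w.p.1.

Evaluation is injective on $X$ by (6), and w.p.1 $\mathbb E_Np\ne0$ at every vertex $p$ of $P$. If (4) is feasible, $\mathbb E_N$ must therefore take both signs on $F_N$. This gives interiority and the first part of (a). Condition (R1) is (8).

Finally, let $F'\supset F_N$ be the face on which $\mathbb E_N[(x_N+\lambda_N)p]$ is minimal. By the Lagrange condition, $x_N$ solves (4) with $P$ replaced by $\operatorname{aff}F'$. Lemma 2.3, applied to all nested pairs of affine hulls of faces, gives $F'=F_N$. This is the rest of (a). $\square$

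## 4. Applications and examples

**Example 1 (both hypotheses of Theorem 2.4 are needed).** Let $z$ be nonconstant with $\Pr(z=0)>0$, and let
$$
r=\rho1_3+(z+1,\ z-1,\ z)^T .
$$
No portfolio in $W$ is riskless. With positive probability all $N$ observations of $z$ vanish. Then $\mathcal S_N$ is the segment from $(0,0,1)$ to $(\frac12,\frac12,0)$, and the second vertex is not sparsest.

Any return vector that violates Assumption 1 has an affine function $z$ of this kind. Assumption 1 is thus the weakest distributional hypothesis for Theorem 2.4 among those inherited by affine images. Taking $z\equiv0$ shows that the exclusion of a riskless target is also needed.

**Example 2 (the true problem remains hard).** We adapt the exact-cover reduction used in [14]. Let $T_1,\dots,T_n$ be three-element subsets of $\{1,\dots,3q\}$. Deciding whether $q$ of them form a partition is NP-complete [12]. We may assume that a fractional exact cover exists, since linear programming decides this.

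Take $\eta=1$, $\rho=0$ and independent standard normal variables $g_0,\dots,g_{3q}$. Put
$$
h_i=\sum_{l\in T_i}g_l-\frac1q\sum_{l=1}^{3q}g_l .
$$
Use $n$ securities with returns $g_0+h_i$, and two more with returns $2g_0\pm1$ and weights $w_\pm$. A portfolio has variance
$$
(1+w_++w_-)^2+\operatorname{Var}\Big(\sum_iw_ih_i\Big).
$$
Hence $\sigma_*=1$, and $w\in\mathcal H$ exactly when $w_\pm=0$ and $(qw_i)_{i\le n}$ is a fractional exact cover. So $s^*\le q$ if and only if an exact cover exists. Nevertheless, Theorem 2.4 applies: w.p.1 the two phases solve every feasible sample version of (2).

**Example 3 (sampling can destroy sparsity).** Take $n\ge2$ independent normal returns with unit variances and means that are not all equal. Let $\rho$ be the average of the means, and add the equally weighted index as one more security. The index is optimal, so $s^*=1$. Its payoff lies in $\operatorname{ri}P$, and $\dim P=n-1$. By (15), w.p.1 $s_N=n$ for all large $N$, although $\mathbb H(\mathcal H_N,\mathcal H)\to0$.

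**Example 4 (the Slater condition).** Let $r\sim\mathcal N(\rho1_m,I)$ and $\eta>1$. The Slater condition of [19, Assumption 1] holds, but by Theorem 3.1(iii) the SAA is infeasible infinitely often. Proposition 4 of [19] must therefore be read with the additional hypothesis $\mu\ne\rho1_m$, which is implicit in its use of a constraint qualification. With that addition its hypotheses make $\rho$ interior, so Theorem 3.1 applies. Theorem 3.1 also covers the long-only case $\eta=1$, which that Slater condition excludes.

## 5. Conclusions

Suppose that every linear combination of the returns is constant or atomless and that the target cannot be earned without risk. Then the two-phase approach, stopped at a vertex, almost surely solves the sample $\ell_0$ problem whenever that problem is feasible. Any loss of sparsity is caused by sampling, and Theorem 3.3 determines when this loss disappears for an interior target and finite fourth moments.

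All the results concern i.i.d. observations and a target and exposure bound fixed in advance. The constants in Section 3 depend on the instance, and no uniformity in the number of assets is claimed for them.
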